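\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\capp}{Cap}

\title{Label-Private and Semi-Private Learning of Halfspaces\\ at Near-Optimal Rates in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halfspaces cannot be learned with differential privacy from a sample whose size is independent of the precision of the data. This obstacle disappears when only the labels are sensitive, or when public unlabeled data is available. In both models $\tO(d/\alpha\eps)$ private examples suffice for error $\alpha$ in dimension $d$, but the known learners with this rate take time exponential in $d$. We give a polynomial-time learner that uses $\tO(d/\alpha\eps)$ private examples and polynomially many public unlabeled ones. We also give a polynomial-time label-private algorithm that classifies any separable point set with $\tO(d/\eps)$ mistakes. Both bounds are optimal up to logarithmic factors, and neither depends on the margin or the bit length. They follow from a stability theorem: a point set undergoing arbitrary deletions can be rescaled so that the whole trajectory of least-squares solutions is, on average, almost as stable as a single solution. The same theorem gives a polynomial-time learner for general halfspaces under Massart noise with $\tO(d/\alpha^2)$ examples.
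\end{abstract}

\section{Introduction}

Halfspaces are a basic test case for the cost of privacy in learning. Without privacy, linear programming learns a halfspace in $\R^d$ to error $\alpha$ from $\tO(d/\alpha)$ examples, however close they lie to the boundary. Under $(\eps,\delta)$-differential privacy no such bound can hold. Already for thresholds on the line, the sample size must grow with the precision of the data (Bun et al., 2015; Alon, Livni, Malliaris and Moran, 2019).

Two standard relaxations remove this dependence. A \emph{label-private} learner protects the labels and treats the features as public (Chaudhuri and Hsu, 2011). A \emph{semi-private} learner protects entire examples, and may also use public unlabeled ones (Beimel et al., 2013; Alon, Bassily and Moran, 2019). In either model one can list all ways in which halfspaces label the public points and choose among them with the exponential mechanism. This needs $\tO(d/\alpha\eps)$ private examples, which is nearly optimal, but the list is exponentially long in $d$.

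The published alternatives all need more data. Voting among separately trained teachers (Papernot et al., 2017; Bassily et al., 2018) uses $\tO(d^{3/2}/\alpha\eps)$ private examples (Liu et al., 2021). It also calls an oracle that minimizes the error on partly wrong labels, which is NP-hard for halfspaces. The learners of Block et al.\ (2024) rely on optimization oracles as well. In polynomial time one can use $\tO(1/\gamma^2\alpha\eps)$ examples under a margin $\gamma$ (Nguyen et al., 2020), but $\gamma$ may be exponentially small even on the Boolean cube. For small margins there are fully private linear programming solvers. Their number of violated constraints has fallen from $\tO(d^9/\eps)$ (Kaplan et al., 2025) to $\tO(d^4/\eps)$ (Ene et al., 2025) and recently to $\tO(d^2/\eps)$ (arXiv:2612.27201), with a further dependence on the size of the coefficients. Can a polynomial-time learner with access to public features match exhaustive search?

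We show that it can. Our semi-private learner uses $\tO(d/\alpha\eps)$ private examples and $\mathrm{poly}(d/\alpha)$ public unlabeled ones. Our label-private algorithm needs no additional data and classifies any given separable point set with $\tO(d/\eps)$ mistakes. The margin affects only the running time, which is polynomial in $\log(1/\gamma)$. Table~\ref{tab} lists these results together with two consequences for noisy labels.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Guarantee} & \textbf{Labeled examples} & \textbf{Other data}\\
\midrule
Label privacy, given point set & $\tO(d/\eps)$ mistakes & any number & none\\
Semi-private learning & error $\alpha$ & $\tO(d/\alpha\eps)$ & $\mathrm{poly}(d/\alpha)$ unlabeled\\
Massart noise of rate $\eta$ & error $\eta+\alpha$ & $\tO(d/\alpha^2)$ & none\\
Local label privacy, $\delta=0$ & error $\alpha$ & $\tO(d/\alpha^2\eps^2)$ & none\\
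\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees proved in this paper, all in expectation. The hidden logarithmic factors involve neither the margin nor the bit length.}
\label{tab}
\end{table}

Our algorithm repeatedly rescales the points, classifies those on which some linear function is confident, and deletes them. This scheme goes back to Blum et al.\ (1996); see also Hopkins et al.\ (2020) and Diakonikolas et al.\ (2021). A round may classify only about a $1/d$ fraction of the points. In our version, a round reads the labels only through one least-squares solution, which can be released with accuracy about $d/n\eps$. Composing $d$ such releases would lose a factor of $\sqrt d$.

We avoid this loss by releasing the \emph{differences} between solutions along a binary tree. Leaving out one example changes each difference, and we bound the sum of the squared changes, averaged over the example. This is a form of on-average model stability (Lei and Ying, 2020), in its leave-one-out version (Schliserman and Koren, 2022). The difficulty is that a few deletions can force many other points to be rescaled, by arbitrarily large factors. Our main theorem controls this effect by using a slightly different leverage threshold at each level of the tree.

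Several ingredients are known. The tree mechanism is due to Dwork et al.\ (2010) and Chan et al.\ (2011), and individual privacy budgets were analyzed by Feldman and Zrnic (2021). Reweighting a few rows to bound all leverages appears in Cohen et al.\ (2015), and Brown et al.\ (2024) use bounded leverage for private least squares. Thresholds that vary with the level of a tree are the classical device for list labeling (Itai et al., 1981).

\subsection{Summary of contributions}

\begin{itemize}
\item We prove that a point set can be rescaled under arbitrary deletions so that the total on-average influence on the least-squares trajectory is $O(d\log^2T)$ over $T$ steps (Theorem~\ref{thm:stab} in Section~\ref{sec:stab}).
\item We turn this average bound into worst-case privacy, and obtain a private procedure whose correlation with the labels competes with that of every halfspace (Theorem~\ref{thm:main} in Section~\ref{sec:main}).
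\item We derive the label-private and semi-private guarantees and show that they are nearly optimal. We also obtain a learner for Massart noise whose sample size is nearly linear in $d$ (Section~\ref{sec:apps}).
\end{itemize}

\subsection{Discussion and implications}

\paragraph{On the role of public data:}
The public points determine the scaling, which is the only part of the algorithm that sees the precision of the data. Our semi-private learner uses many more of them than the $\tO(d/\alpha)$ needed by exhaustive search, and we do not know whether an efficient learner can make both samples optimal. Our results do not cover learning without public features. For that model, Moran and Yan (2026) give sample bounds nearly linear in the Littlestone dimension, which depends on the precision.

\paragraph{On improper learning:}
The output is a vote of rescaled linear functions and need not be a halfspace. We never have to fit one halfspace to labels that contain errors, which is the intractable step in teacher voting.

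\paragraph{On privacy as a tool against label noise:}
Privacy lets every round reuse the same noisy labels without overfitting. The published efficient learners that we know for general halfspaces under Massart noise need a sample superlinear in $d$ (Diakonikolas et al., 2019, 2021; Chen et al., 2020). Under a margin $\gamma$, $\tO(1/\gamma^2\alpha^2)$ examples suffice (Diakonikolas and Zarifis, 2024; Chandrasekaran et al., 2024). Theorem~\ref{thm:massart} replaces $1/\gamma^2$ by $d$, for the expected error.

\section{Learning halfspaces with public features}\label{sec:setup}

Features lie in the unit ball of $\R^d$, and the target is $h^*(x)=\sign\ip{w^*}{x}$ for a unit vector $w^*$. The learner knows an integer $L$ such that $|\ip{w^*}{x}|\ge2^{-L}$ for every feature vector that can occur. By Cramer's rule, this covers all affine halfspaces on $B$-bit integer points with $L=O(d(B+\log d))$, after appending a constant coordinate and rescaling. For a distribution $\D$ on labeled examples, let $\err(h)=\Pr_\D[h(x)\ne y]$. We set $\sign(0)=1$ and $\|x\|_M^2=x^\top Mx$.

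We count arithmetic operations on reals, comparisons, square roots, and uniform or Gaussian draws at unit cost. An algorithm is \emph{efficient} if its expected cost is polynomial in $d$, $L$, the sample sizes and $\log(1/\eps\delta)$.

\subsection{Privacy models}

Let $0<\eps\le1$ and $0<\delta\le1/2$. An algorithm $M$ is $(\eps,\delta)$-private if
\[
\Pr[M(S)\in E]\le e^\eps\Pr[M(S')\in E]+\delta
\]
for all events $E$ and all neighboring inputs $S,S'$, separable or not. Under \emph{label privacy}, neighbors differ in one label. Under \emph{semi-privacy}, they have the same public sample and differ in one private example. Integrating over level sets shows that, for every function $\phi$ with values in $[0,B]$,
\begin{equation}\label{eq:dp}
\E\,\phi(M(S))\le e^\eps\,\E\,\phi(M(S'))+\delta B.
\end{equation}

\subsection{Scalings and leverage}

Let $u_1,\dots,u_m$ be the public points and let $\mu$ be the uniform distribution on them. Let $\Delta$ be the smallest absolute determinant of $d$ of them. A small perturbation ensures that $\Delta>0$.

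\begin{lemma}\label{lem:perturb}
Add to every feature vector an independent uniform vector from $[-\rho,\rho]^d$, where $\rho=2^{-L}/(2\sqrt d)$. Then $\sign\ip{w^*}{x}$ does not change, all norms are at most $2$, and $\E\log(1/\Delta)\le\mathrm{poly}(d,L,\log m)$.
\end{lemma}

We perturb public, private and test points alike, and from now on work with the perturbed data. This preserves privacy, and it preserves the expected error.

A \emph{scaling} is a function $s:\R^d\to[0,1]$ that is positive on at least $d$ public points. Its second-moment matrix and its \emph{leverage} function are
\[
H(s)=\E_\mu\big[s(x)^2xx^\top\big],\qquad \kappa_s(x)=s(x)^2\,\|x\|^2_{H(s)^{-1}}.
\]
We use three facts. The first is that $\E_\mu\kappa_s=d$. The second is monotonicity:
\begin{equation}\label{eq:mono}
s'\le s\ \text{ and }\ s'(x)=s(x)\quad\Longrightarrow\quad\kappa_{s'}(x)\ge\kappa_s(x),
\end{equation}
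which holds because $H(s')\preceq H(s)$. The third is that every $v(x)=s(x)\ip\theta x$ satisfies
\begin{equation}\label{eq:sup}
\|v\|_\infty\le\|\kappa_s\|_\infty\,\E_\mu|v|,
\end{equation}
with suprema taken over all of $\R^d$. Indeed, Cauchy--Schwarz gives $v(x)^2\le\kappa_s(x)\,\E_\mu v^2$, and $\E_\mu v^2\le\|v\|_\infty\E_\mu|v|$.

Call $s$ \emph{$\Gamma$-tight} if $\kappa_s(x)\ge\Gamma$ whenever $0<s(x)<1$. The next lemma bounds all leverages without shrinking any point much more than necessary.

\begin{lemma}\label{lem:cap}
Let $s$ be $\Gamma$-tight with $\mu(s>0)\ge d/\Gamma+d/m$, and let $\Gamma\le a<b$. One can compute a matrix $G\succ0$ such that the scaling
\[
s'=\capp(s;a,b),\qquad s'(x)=\min\big\{s(x),\ \sqrt a/\|x\|_{G^{-1}}\big\},
\]
is $\Gamma$-tight, has $\kappa_{s'}\le b$ everywhere, and has $\kappa_{s'}\ge a$ wherever $s'<s$. This takes $O\big(1+\frac{b}{b-a}\log\frac{(4m)^d}{\Delta^2}\big)$ iterations, each of cost $\mathrm{poly}(m,d)$.
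\end{lemma}

\section{Stability bounds for least squares under deletions}\label{sec:stab}

In this section we follow a least-squares solution while points are deleted, and bound how much one example influences its movement.

\subsection{Preliminary: deletion sequences and influence}

Fix an integer $K\ge6$ and a mass $p\in[8d/m,1]$. For $0\le k\le K$ set
\[
\Gamma=\frac{8d}p,\qquad g=\frac{\Gamma}{K+1},\qquad a_k=\Gamma+(K-k)g,\qquad b_k=a_k+\frac g2.
\]
Thus $\Gamma\le a_k<b_k\le2\Gamma$ and $b_{k+1}=a_k-g/2$.

The \emph{level} $k(t)$ of a time $1\le t<2^K$ is the largest $k$ such that $2^k$ divides $t$, and $k(0)=K$. The \emph{parent} of $t\ge1$ is $t^-=t-2^{k(t)}$. The parent has a higher level than $t$, and all times strictly between them have lower levels. The windows $(t^-,t]$ of any one level are disjoint. The path from $t$ to $0$ through parents contains at most $K+1$ times.

A \emph{deletion sequence} is a chain of sets $W_0\supseteq\dots\supseteq W_{T-1}$ in $\R^d$, with $T\le2^K$ and $p/4<\mu(W_t)\le p$. Starting from $s_{-1}\equiv1$, it defines the scalings
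\begin{equation}\label{eq:scale}
s_t=\capp\big(s_{t-1}\mathbf 1_{W_t};\ a_{k(t)},\ b_{k(t)}\big).
\end{equation}
Lemma~\ref{lem:cap} applies at each step, since deletion preserves tightness by \eqref{eq:mono} and $p/4\ge d/\Gamma+d/m$. Write $H_t=H(s_t)$ and $\kappa_t=\kappa_{s_t}$. The scalings decrease with $t$, the function $s_t$ is positive exactly on $W_t$, and $\kappa_t\le2\Gamma$.

Given records $(x_i,f_i)\in\R^d\times\R$ for $i\le n$, define
\[
w_t=\frac1n\sum_{i=1}^nf_i\,s_t(x_i)\,H_t^{-1}x_i.
\]
When the $x_i$ are the public points, this is the least-squares fit of the values $f_i$ to the rescaled features. Leaving out record $i$ changes $w_t-w_{t^-}$ by $f_i\psi_t(x_i)/n$, where
\[
\psi_t(x)=s_t(x)H_t^{-1}x-s_{t^-}(x)H_{t^-}^{-1}x.
\]
For $t=0$, all terms indexed by $t^-$ are taken to be zero. The \emph{influence} of $x$ at time $t$ is $c_t(x)=\|\psi_t(x)\|_{H_t}^2$. It is determined by the deletion sequence and the public points.

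\subsection{Total influence}

The first solution alone has average influence $\E_\mu c_0=d$. The entire trajectory has only slightly more.

\begin{theorem}\label{thm:stab}
Every deletion sequence satisfies $c_t(x)\le8\Gamma$ for all $t$ and $x$, and
\[
\sum_{t=0}^{T-1}\E_\mu c_t\le80K^2d.
\]
\end{theorem}

The bound is deterministic, so it holds when the deletions are chosen adaptively. Its proof needs the following lemma, which charges the points rescaled in a window to the points deleted in that window.

\begin{lemma}\label{lem:window}
For $t\ge1$, let $D_t=W_{t^-}\setminus W_t$ and $C_t=\{x:0<s_t(x)<s_{t^-}(x)\}$. Then $\mu(C_t)\le4(K+1)\,\mu(D_t)$.
\end{lemma}

\begin{proof}
Let $k=k(t)$. The parent has level at least $k+1$, so $\kappa_{t^-}\le a_k-g/2$ everywhere. Every capping in the window $(t^-,t]$ has lower threshold at least $a_k$.

Fix $x\in W_t$. Each deletion or capping in the window has one of two effects on $x$. Either its scale is unchanged, and then its leverage does not decrease by \eqref{eq:mono}; or its scale shrinks, and then its leverage becomes at least $a_k$. Hence $\kappa_t\ge\kappa_{t^-}$ on $W_t$, and $\kappa_t\ge\kappa_{t^-}+g/2$ on $C_t$. Both leverage functions have mean $d$, so
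\[
\frac g2\,\mu(C_t)\le\E_\mu\big[(\kappa_t-\kappa_{t^-})\mathbf 1_{W_t}\big]=\E_\mu\big[\kappa_{t^-}\mathbf 1_{D_t}\big]\le2\Gamma\,\mu(D_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Since $H_t\preceq H_{t^-}$, the triangle inequality gives $\sqrt{c_t}\le\sqrt{\kappa_t}+\sqrt{\kappa_{t^-}}$. Thus $c_t\le8\Gamma$.

For $t\ge1$, write $q(x)=\|x\|^2_{H_{t^-}^{-1}}$ and expand the square:
\[
c_t(x)=\kappa_t(x)-2s_t(x)s_{t^-}(x)\,q(x)+s_{t^-}(x)^2\,x^\top H_{t^-}^{-1}H_tH_{t^-}^{-1}x.
\]
The first term has mean $d=\E_\mu[s_{t^-}^2q]$. The last has mean $\operatorname{tr}(H_{t^-}^{-1}H_t)=\E_\mu[s_t^2q]$. Therefore
\[
\E_\mu c_t=\E_\mu\big[(s_{t^-}-s_t)^2q\big]\le\E_\mu\big[\kappa_{t^-}\mathbf 1_{C_t\cup D_t}\big]\le2\Gamma(4K+5)\,\mu(D_t),
\]
where the last step is Lemma~\ref{lem:window}. For each of the $K$ levels below $K$, the sets $D_t$ are disjoint subsets of $W_0$. Hence $\sum_{t\ge1}\mu(D_t)\le Kp$. As $\Gamma p=8d$ and $K\ge6$, the total is at most $d+16K(4K+5)d\le80K^2d$.
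\end{proof}

\section{Privacy and correlation bounds}\label{sec:main}

We now build the procedure behind all our applications. Its public input consists of the points $u_1,\dots,u_m$, a baseline function $h_0:\R^d\to[-1,1]$, and an accuracy $\tau\in[8d/m,1/2]$. Its private input consists of $n$ records $(x_i,f_i)\in\R^d\times[-3,3]$. It seeks a bounded function $v$ with large \emph{correlation}
\[
\Lambda(v)=\E_\mu[h_0v]+\frac1n\sum_{i=1}^nf_i\,v(x_i).
\]
The main example is $h_0=0$ and $f_i=y_i$.

\subsection{The voting procedure}

Set
\[
K=\lceil\log_2(32d/\tau)\rceil,\qquad J=\lceil\log_2(1/\tau)\rceil,\qquad\sigma=\frac{110K\sqrt{J\ln(1/\delta)}}{n\eps}.
\]
The procedure maintains a signed vote $F$ and a total vote $A$. Both are functions on $\R^d$ and start at zero. There are $J$ epochs, with $p=1,\frac12,\dots,2^{1-J}$ and $\Gamma=8d/p$. Each epoch sets $W_0=\{x:A(x)<1\}$. It then repeats the following for $t=0,1,\dots$, as long as $\mu(W_t)>p/4$.

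\begin{enumerate}
\item \emph{Rescale.} Compute $s_t$ by \eqref{eq:scale}.
\item \emph{Release.} Draw $\zeta_t\sim N(0,\sigma^2\Gamma H_t^{-1})$ and release
\[
\widehat w_t=\widehat w_{t^-}+\frac1n\sum_{i=1}^nf_i\,\psi_t(x_i)+\zeta_t.
\]
\item \emph{Vote.} Let $V_t$ be the set of functions $v(x)=s_t(x)\ip\theta x$ with $\E_\mu|v|=\tau/(2\Gamma)$. Find $v_t\in V_t$ that maximizes
\[
\widehat\Lambda_t(v)=\E_\mu\big[v(x)\big(h_0(x)+s_t(x)\ip{\widehat w_t}x\big)\big]
\]
up to an additive error $\tau^2/(2\Gamma)$. Add $v_t$ to $F$ and $|v_t|$ to $A$.
\item \emph{Delete.} Set $W_{t+1}=\big\{x\in W_t:\ A(x)<1\text{ and }\sum_{r\le t}c_r(x)<40K^2\Gamma\big\}$.
\end{enumerate}

A point leaves an epoch when it has collected a full vote or used up its influence budget. If its vote is incomplete, it returns in the next epoch. All functions are stored through the matrices and vectors that define them, so they can be evaluated at any $x$.

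\begin{theorem}\label{thm:main}
The voting procedure is efficient and has the following properties.
\begin{enumerate}
\item[(i)] The releases are jointly $(\eps,\delta)$-private under replacement of one record. Together with the public input, they determine $F$ and $A$.
\item[(ii)] $|F|\le A\le1+\tau$ everywhere, and $\mu(A<1)\le\tau$.
\item[(iii)] For every $w\ne0$ there is a function $Q$, determined by $w$, the releases and the public input, such that $Q(x)=|Q(x)|\sign\ip wx$, $\|Q\|_\infty\le24dJ$ and $\E_\mu|Q|=\E_\mu A$. For every input,
\[
\E\big[\Lambda(Q)-\Lambda(F)\big]\le R+2\tau,\qquad R=\frac{Cd\log^4(m)\sqrt{\log(1/\delta)}}{n\eps},
\]
where $C$ is an absolute constant and the expectation is over the noise.
\end{enumerate}
\end{theorem}

In words, $F$ is nearly as well correlated with the data as a vote of the same total weight that always sides with $w$. We first check that the epochs are well defined, which also gives part (ii).

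\begin{lemma}\label{lem:epoch}
In every epoch, the sets $W_t$ of the executed steps form a deletion sequence of length at most $24d/\tau$, and $\|v\|_\infty\le\tau$ for all $v\in V_t$. At the end of the epoch, $A\le1+\tau$ and $\mu(A<1)\le p/2$.
\end{lemma}

\begin{proof}
We have $p>\tau\ge8d/m$, and $\mu(W_0)\le p$ by induction over the epochs. The bound $\|v\|_\infty\le\tau$ follows from \eqref{eq:sup}. Since $v_t$ vanishes wherever $A\ge1$, the total vote never exceeds $1+\tau$.

Each step adds $\tau/(2\Gamma)$ to $\E_\mu[A\mathbf 1_{W_0}]$, which is at most $3p/2$. So there are at most $3p\Gamma/\tau=24d/\tau<2^K$ steps.

By Theorem~\ref{thm:stab} and Markov's inequality, the points that use up their budget have mass at most $80K^2d/(40K^2\Gamma)=p/4$. Any other point with $A<1$ is still undeleted when the epoch stops, and those points have mass at most $p/4$.
\end{proof}

Efficiency follows from Lemmas~\ref{lem:perturb}, \ref{lem:cap} and~\ref{lem:epoch}, once Step 3 is implemented. For that step, maximize the linear function $\widehat\Lambda_t$ over the symmetric convex body $\{\theta:\E_\mu|v|\le\tau/(2\Gamma)\}$, and scale a solution of nonnegative value out to the boundary. By \eqref{eq:sup}, $\E_\mu|v|\le\|\theta\|_{H_t}\le\sqrt{2\Gamma}\,\E_\mu|v|$. The body is therefore well rounded in the norm of $H_t$, and the ellipsoid method reaches the required accuracy in polynomial time.

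\subsection{Privacy}

The deletion rule turns the average bound of Theorem~\ref{thm:stab} into a bound for every possible record.

\begin{lemma}\label{lem:budget}
In every epoch, for all values of the releases and all $x\in\R^d$, we have $\sum_tc_t(x)\le42K^2\Gamma$.
\end{lemma}

\begin{proof}
If $x\notin W_0$, every term is zero. Otherwise let $t_0$ be the last executed step with $x\in W_{t_0}$. The steps before $t_0$ contribute less than $40K^2\Gamma$. For $t>t_0$ we have $s_t(x)=0$, so $c_t(x)\ne0$ requires $t^-\le t_0<t$. At most one time of each level below $K$ satisfies this. Including $t_0$ itself, there remain at most $K+1$ terms of size at most $8\Gamma$, and $8(K+1)\le2K^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The records are read only in Step 2. All scalings, sets, votes and stopping times are functions of the public input and the earlier releases.

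Replace a record $(x,f)$ by $(x',f')$. Given the earlier releases, the two distributions of $\widehat w_t$ are Gaussians with the same covariance. The Mahalanobis distance $\omega_t$ between their means satisfies
\[
\omega_t^2\le\frac{18\,\big(c_t(x)+c_t(x')\big)}{n^2\sigma^2\Gamma}.
\]
By Lemma~\ref{lem:budget}, the sum over all steps of all epochs always obeys
\[
\sum\omega_t^2\le\frac{1512K^2J}{n^2\sigma^2}\le\Omega^2,\qquad\text{where }\ \Omega^2=\frac{\eps^2}{8\ln(1/\delta)}.
\]
Under the first input, the log-likelihood ratio of the releases is $\sum(\omega_t\xi_t+\omega_t^2/2)$, where each $\xi_t$ is standard normal given the past. For every $\lambda$, the variable $\exp\sum(\lambda\omega_t\xi_t-\lambda^2\omega_t^2/2)$ has mean one. Hence
\[
\Pr\Big[\sum\omega_t\xi_t>\eps/2\Big]\le\exp\big(-\eps^2/(8\Omega^2)\big)=\delta.
\]
Also $\Omega^2/2\le\eps/2$. So the log-likelihood ratio exceeds $\eps$ with probability at most $\delta$, which implies $(\eps,\delta)$-privacy.
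\end{proof}

\subsection{Correlation}

Later scalings depend on earlier noise. This does no harm, because scalings only decrease and so cannot amplify that noise at any point.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $q_t$ be the positive multiple of $s_t(x)\ip wx$ that lies in $V_t$, and let $Q$ be the sum of the $q_t$ over all steps of all epochs. The summands have a common sign at each point, so $\E_\mu|Q|=\sum\E_\mu|q_t|=\E_\mu A$. Lemma~\ref{lem:epoch} gives $\|Q\|_\infty\le24dJ$.

Given the past, $s_t(u_j)\ip{\zeta_t}{u_j}$ is a centered Gaussian of variance $\sigma^2\Gamma\kappa_t(u_j)\le2\sigma^2\Gamma^2$. Let $Z$ be the maximum of $|s_t(u_j)\ip{\zeta_t}{u_j}|/(\sqrt2\,\sigma\Gamma)$ over all epochs, steps and public points. The sub-Gaussian maximal inequality, which needs no independence, gives $\E Z\le\sqrt{2\ln(2mJ2^K)}$.

By telescoping, $\widehat w_t-w_t$ is the sum of the vectors $\zeta_r$ along the path from $t$ to $0$. On this path $s_t\le s_r$, so
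\[
|s_t(u_j)\ip{\widehat w_t-w_t}{u_j}|\le\sqrt2\,(K+1)\,\sigma\Gamma Z\qquad\text{for all }j.
\]
For $v(x)=s_t(x)\ip\theta x$ we have
\[
\frac1n\sum_if_i\,v(x_i)=\theta^\top H_tw_t=\E_\mu\big[v(x)\,s_t(x)\ip{w_t}x\big].
\]
Thus $|\widehat\Lambda_t(v)-\Lambda(v)|\le\sqrt2(K+1)\sigma\Gamma Z\,\E_\mu|v|$. By the choice of $v_t$,
\[
\Lambda(q_t)-\Lambda(v_t)\le\big(2\sqrt2\,(K+1)\,\sigma\Gamma Z+\tau\big)\,\E_\mu|v_t|.
\]
Within one epoch, $\Gamma\sum_t\E_\mu|v_t|\le3\Gamma p/2=12d$. Over all epochs, $\sum\E_\mu|v_t|\le2$. Therefore
\[
\Lambda(Q)-\Lambda(F)\le34\,dJ(K+1)\,\sigma Z+2\tau.
\]
Since $m\ge8d/\tau$, both $J$ and $K$ are $O(\log m)$. Taking expectations and substituting $\sigma$ completes the proof.
\end{proof}

\section{Applications to private and noisy classification}\label{sec:apps}

Each application uses Theorem~\ref{thm:main} with $w=w^*$. For noiseless labels we bound the error through the inequality
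\begin{equation}\label{eq:mistake}
\mathbf 1\{\sign F(x)\ne y\}\le\mathbf 1\{A(x)<1\}+\big(A(x)-yF(x)\big),
\end{equation}
which follows from $|F|\le A$.

\subsection{Label privacy}

\begin{theorem}\label{thm:label}
There is an efficient $(\eps,\delta)$-label-private algorithm that, given any $n$ points labeled by a halfspace, outputs a label for each point and makes
\[
O\Big(\frac d\eps\,\log^4(n)\sqrt{\log(1/\delta)}\Big)
\]
mistakes in expectation.
\end{theorem}

\begin{proof}
If $n<16d$, output arbitrary labels. Otherwise use the features as the public points, with $h_0=0$, $f_i=y_i$ and $\tau=8d/n$, and output $\sign F(x_i)$. Changing a label changes one record and leaves the public input fixed, so the algorithm is private.

Here $\Lambda(Q)=\E_\mu|Q|=\E_\mu A$. Hence $\Lambda(Q)-\Lambda(F)$ is the average of $A(x_i)-y_iF(x_i)$. By \eqref{eq:mistake}, the expected number of mistakes is at most $n(R+3\tau)$.
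\end{proof}

\subsection{Semi-private learning}

We next protect the features of the labeled examples as well, and bound the error on unseen data.

\begin{theorem}\label{thm:semi}
For every $0<\alpha\le1/2$ there is an efficient $(\eps,\delta)$-semi-private learner with the following guarantee. Let $\D$ be any distribution labeled by a halfspace. From
\[
O\Big(\frac{d}{\alpha\eps}\,\log^5\!\Big(\frac d\alpha\Big)\sqrt{\log\frac d{\alpha\delta}}\Big)
\]
private examples and $\mathrm{poly}(d/\alpha)$ public unlabeled examples from $\D$, it outputs an efficiently evaluable classifier $h$ with $\E\err(h)\le\alpha$.
\end{theorem}

Confidence $1-\beta$ costs a factor $O(\log(1/\beta))$, by the usual repetition and private selection on fresh examples.

The proof runs the voting procedure several times, each time on the residuals of the previous classifier. We need one generalization lemma for each sample. Write $\E_S$ for the average over the private sample. The first lemma is the standard link between privacy and generalization (see, e.g., Bassily et al., 2016).

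\begin{lemma}\label{lem:gen}
Let $S\sim\D^n$, and let a function $\phi$ from examples to $[0,B]$ be produced by an $(\eps,\delta)$-private algorithm on $S$. Then
\[
\E[\E_\D\phi]\le e^\eps\,\E[\E_S\phi]+\delta B\qquad\text{and}\qquad\E[\E_S\phi]\le e^\eps\,\E[\E_\D\phi]+\delta B.
\]
\end{lemma}

\begin{lemma}\label{lem:uc}
Fix $h_0$ and let $\Phi=A-|Q|+(Q-F)h_0$. There is $m=\mathrm{poly}(d/\tau)$ such that, for $m$ independent public points from the marginal of $\D$,
\[
\E\,|\E_\D\Phi-\E_\mu\Phi|\le\tau\qquad\text{and}\qquad\E\big[\Pr\nolimits_\D(A<1)\big]\le2\tau.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Set $\tau=\alpha/40$, $\eps'=\eps/40$, $\delta'=\min\{\delta,\alpha/(1000dJ)\}$ and $c=e^{\eps'}$. Take $m\ge8d/\tau$ from Lemma~\ref{lem:uc}.

One stage starts from a classifier $h_0$ with values $\pm1$. It draws $m$ fresh public points and $n$ fresh private examples, and runs the voting procedure with parameters $(\eps',\delta')$ and
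\[
f_i=c\,\big(y_i-h_0(x_i)\big)\in[-3,3].
\]
It returns $\sign F$. We show that this halves the error, up to a small additive term.

Let $\ell=1-yh_0\in\{0,2\}$, so that $y-h_0=y\ell$ and $\E_\D\ell=2\err(h_0)$. Since $\E_\mu A=\E_\mu|Q|$ and $yQ=|Q|$,
\[
\Lambda(Q)-\Lambda(F)=\E_\mu\Phi+c\,\E_S\big[|Q|\ell-yF\ell\big],\qquad\Phi=(A-yF)+yF\ell-|Q|\ell.
\]
Theorem~\ref{thm:main}(iii) and Lemma~\ref{lem:uc} therefore give
\begin{equation}\label{eq:stage}
\E\,\E_\D[A-yF]\le R+3\tau+\E\,(\E_\D-c\,\E_S)\big[|Q|\ell\big]+\E\,(c\,\E_S-\E_\D)\big[yF\ell\big].
\end{equation}

The function $|Q|\ell$ takes values in $[0,48dJ]$. It is a post-processing of the releases, because $w^*$ and $h_0$ are fixed. By Lemma~\ref{lem:gen}, its term in \eqref{eq:stage} is at most $48dJ\delta'$.

For the last term, write $yF\ell=\phi-2\ell$, where $\phi=(2+yF)\ell$ satisfies $0\le\phi\le4\ell\le8$. The function $\ell$ does not depend on $S$, so $-2\ell$ contributes $-2(c-1)\E_\D\ell\le0$. By Lemma~\ref{lem:gen}, the contribution of $\phi$ is at most
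\[
(c^2-1)\,\E[\E_\D\phi]+8c\delta'\le8(e^{1/20}-1)\err(h_0)+9\delta'\le\tfrac12\err(h_0)+9\delta'.
\]
Combining these bounds with \eqref{eq:mistake} and Lemma~\ref{lem:uc},
\[
\E\err(\sign F)\le\tfrac12\err(h_0)+R+5\tau+57dJ\delta'.
\]

Choose $n=O\big(d\log^4(m)\sqrt{\log(1/\delta')}/\alpha\eps\big)$ so that $R\le\alpha/16$. The additive terms then sum to at most $\alpha/4$. Starting from a constant classifier, $\lceil\log_2(2/\alpha)\rceil$ stages reach expected error $\alpha$.

Each private example is used in one stage, and later stages depend on it only through the releases of that stage. So the learner is $(\eps,\delta)$-semi-private.
\end{proof}

Neither theorem can be improved by more than logarithmic factors, even with unlimited computation. The proof is the usual group-privacy argument.

\begin{lemma}\label{lem:lower}
Let $d\ge2$, $\delta\le\eps/100$ and $\alpha\le1/13$. Every $(\eps,\delta)$-label-private algorithm makes at least $d/(12\eps)$ expected mistakes on some separable point set. Every $(\eps,\delta)$-semi-private learner with expected error at most $\alpha$ needs more than $(d-1)/(26\alpha\eps)$ private examples, even if it knows the feature distribution.
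\end{lemma}

\subsection{Massart noise}

A distribution has Massart noise of rate $\eta<1/2$ if $\Pr[y\ne h^*(x)\mid x]\le\eta$ for all $x$. The next result requires no privacy and no additional unlabeled data.

\begin{theorem}\label{thm:massart}
Let $0<\alpha\le1/2$. There is an efficient randomized prediction rule that, given $O(d\log^{9/2}(d/\alpha)/\alpha^2)$ examples with Massart noise of rate $\eta$, errs on a fresh example with probability at most $\eta+\alpha$. The probability is over the sample, the fresh example and the rule.
\end{theorem}

\begin{proof}
Insert the test point at a uniformly random position among the training examples, with label $+1$, to obtain $n$ examples. Run the voting procedure with their features as the public points, $h_0=0$, $f_i=y_i$, $\eps=\tau=\alpha/10$ and $\delta=\alpha/(60dJ)$. At the test point $x$, predict a random sign with mean $F(x)/(1+\tau)$. The stated sample size ensures $n\ge8d/\tau$ and $R\le\alpha/2$.

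Consider first the run in which the test point carries its actual noisy label. Condition on all features and on all labels except $y_i$. Let $\pi\le\eta$ be the probability that $y_i\ne h^*(x_i)$, and let $z$ be the mean of $|Q(x_i)|$ given that event. By \eqref{eq:dp}, $z\le e^\eps\E|Q(x_i)|+24dJ\delta$. Hence
\[
\E[y_iQ(x_i)]=\E|Q(x_i)|-2\pi z\ge(1-2\eta e^\eps)\,\E|Q(x_i)|-24dJ\delta.
\]
Average over $i$ and use $\E_\mu|Q|=\E_\mu A\in[1-\tau,1+\tau]$. This gives
\[
\E\Lambda(Q)\ge1-2\eta-2\eps-\tau-24dJ\delta.
\]
The test position is uniform and independent of the $n$ examples. So in this run the probability of error is
\[
\frac12\Big(1-\frac{\E\Lambda(F)}{1+\tau}\Big)\le\frac{1-\E\Lambda(F)+\tau}2\le\eta+\eps+2\tau+12dJ\delta+\frac R2,
\]
where we used $|\Lambda(F)|\le1+\tau$ and Theorem~\ref{thm:main}(iii).

The actual run differs from this one in at most one label. By \eqref{eq:dp}, its probability of error is larger by at most $2\eps+\delta$. The total is at most $\eta+\alpha/2+13dJ\delta+R/2\le\eta+\alpha$.
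\end{proof}

\subsection{Local label privacy}

Finally, suppose that each owner flips their own label with probability $\eta=1/(1+e^\eps)$ before reporting it. Anything computed from the reports is then $(\eps,0)$-label-private, including a predictor that stores them.

\begin{corollary}
From $\tO(d/\alpha^2\eps^2)$ such reports one obtains an efficient randomized predictor whose expected error on the true labels is at most $\alpha$.
\end{corollary}

\begin{proof}
A predictor with error $z$ on the true labels has error $\eta+(1-2\eta)z$ on the flipped labels, and $1-2\eta\ge\eps/3$. Apply Theorem~\ref{thm:massart} with accuracy $\alpha\eps/3$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

N.~Alon, R.~Bassily and S.~Moran. Limits of private learning with access to public data. NeurIPS, 2019.

N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.

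An improved rescaled Perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.

R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer and J.~Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.

R.~Bassily, O.~Thakkar and A.~Thakurta. Model-agnostic private learning. NeurIPS, 2018.

A.~Beimel, K.~Nissim and U.~Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. RANDOM, 2013.

A.~Block, M.~Bun, R.~Desai, A.~Shetty and Z.~S.~Wu. Oracle-efficient differentially private learning with public data. NeurIPS, 2024.

A.~Blum, A.~Frieze, R.~Kannan and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. FOCS, 1996.

G.~Brown, J.~Hayase, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh, J.~Perdomo and A.~Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT, 2024.

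M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.

T.-H.~H.~Chan, E.~Shi and D.~Song. Private and continual release of statistics. ACM TISSEC, 2011.

G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos and K.~Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024.

K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. COLT, 2011.

S.~Chen, F.~Koehler, A.~Moitra and M.~Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS, 2020.

M.~Cohen, Y.~T.~Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

I.~Diakonikolas, T.~Gouleakis and C.~Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.

I.~Diakonikolas, D.~Kane and C.~Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS, 2021.

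I.~Diakonikolas and N.~Zarifis. A near-optimal algorithm for learning margin halfspaces with Massart noise. NeurIPS, 2024.

C.~Dwork, M.~Naor, T.~Pitassi and G.~Rothblum. Differential privacy under continual observation. STOC, 2010.

A.~Ene, H.~L.~Nguyen, T.~D.~Nguyen and A.~Vladu. Solving linear programs with differential privacy. RANDOM, 2025.

V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.

P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.

M.~Hopkins, D.~Kane, S.~Lovett and G.~Mahajan. Point location and active learning: learning partitions almost optimally. FOCS, 2020.

A.~Itai, A.~Konheim and M.~Rodeh. A sparse table implementation of priority queues. ICALP, 1981.

H.~Kaplan, Y.~Mansour, S.~Moran, U.~Stemmer and N.~Tur. On differentially private linear algebra. STOC, 2025.

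Y.~Lei and Y.~Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. ICML, 2020.

C.~Liu, Y.~Zhu, K.~Chaudhuri and Y.-X.~Wang. Revisiting model-agnostic private learning: faster rates and active learning. JMLR, 2021.

S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

H.~L.~Nguyen, J.~Ullman and L.~Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.

N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow and K.~Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.

M.~Schliserman and T.~Koren. Stability vs implicit bias of gradient methods on separable data and beyond. COLT, 2022.
\par}

\appendix

\section{Proofs of Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Each perturbation has norm at most $2^{-L-1}$, which gives the first two claims.

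Every unit vector has a coordinate of magnitude at least $1/\sqrt d$. Conditioning on the other coordinates of the perturbation shows that a perturbed point lies within distance $r$ of a fixed hyperplane with probability at most $r\sqrt d/\rho$. The absolute determinant of $d$ points is the product of the distances from each point to the span of its predecessors. A union bound therefore gives
\[
\Pr[\Delta<r^d]\le m^dd^{3/2}r/\rho.
\]
Integrating this tail yields $\E\log(1/\Delta)=O(d^2\log m+d\log d+dL)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Start from $G_0=H(s)$ and iterate
\[
s^{(r)}(x)=\min\big\{s(x),\ \sqrt a/\|x\|_{G_r^{-1}}\big\},\qquad G_{r+1}=H(s^{(r)}).
\]
Stop at the first $r$ with $G_{r+1}\succeq(a/b)G_r$, and return $G=G_r$. Every $s^{(r)}$ is positive exactly where $s$ is, so all these matrices are invertible.

We have $G_1\preceq G_0$. Moreover, $G_{r+1}\preceq G_r$ implies $s^{(r+1)}\le s^{(r)}$, and hence $G_{r+2}\preceq G_{r+1}$. So the matrices decrease. For $x\ne0$,
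\[
\kappa_{s^{(r)}}(x)\le a\,\|x\|^2_{G_{r+1}^{-1}}\big/\|x\|^2_{G_r^{-1}},
\]
with equality wherever $s^{(r)}(x)<s(x)$. The right-hand side is always at least $a$, and it is at most $b$ when the iteration stops. This proves both leverage bounds. Together with \eqref{eq:mono}, it also shows that every $s^{(r)}$ is $\Gamma$-tight.

Leverage has mean $d$, so tightness gives $\mu(0<s^{(r)}<1)\le d/\Gamma$. At least $d$ public points therefore have scale $1$, and $\det G_{r+1}\ge\Delta^2/m^d$. On the other hand $\det G_0\le4^d$, and each iteration that does not stop multiplies the determinant by at most $a/b$. The bound on the number of iterations follows.
\end{proof}

\section{Proofs of Section~\ref{sec:apps}}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Write $S=(z_1,\dots,z_n)$, and let $\phi_S$ be the output on $S$. Let $S^i$ be $S$ with $z_i$ replaced by an independent example $z$. By exchangeability, $\E\phi_S(z_i)=\E\phi_{S^i}(z)$. Also $\E\phi_S(z)=\E[\E_\D\phi]$. For fixed $S$ and $z$, inequality \eqref{eq:dp} compares $\E\phi_S(z)$ and $\E\phi_{S^i}(z)$ in both directions. Averaging over $S$, $z$ and $i$ proves the lemma.
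\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
We use two standard facts. First, suppose that membership in a parameterized family of sets is expressed by an existential formula over the reals, of length at most $N$, whose atoms are polynomial equations and inequalities of bounded degree. Then the family has VC dimension $\mathrm{poly}(N)$ (Goldberg and Jerrum, 1995). Second, for a family of VC dimension $V$, the expected largest deviation of empirical from true probabilities on $m$ samples is $O(\sqrt{V/m})$.

Pad every epoch to $2^K$ steps with zero votes. The values $F(x)$, $A(x)$ and $Q(x)$ are then computed by one fixed program. It uses $\mathrm{poly}(d/\tau)$ arithmetic operations, comparisons and square roots. Its real parameters are, for each step, the capping matrix, the matrix $H_t$, their inverses, and the vectors that define $v_t$ and $q_t$. The size of the program depends on neither $m$ nor $L$.

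Treat $h_0(x)$ as an additional input coordinate, and introduce one existential variable for each intermediate value of the program. By the first fact, the sets $\{A<1\}$ and $\{\Phi>r\}$, over all parameter values and all $r\in\R$, form a family of VC dimension $V=\mathrm{poly}(d/\tau)$.

In every run $|\Phi|\le4+48dJ$. Integrating the second fact over $r$ bounds $\E|\E_\D\Phi-\E_\mu\Phi|$ by $O(dJ\sqrt{V/m})$. The same bound holds for the deviation of the set $\{A<1\}$, whose empirical mass is at most $\tau$. A suitable $m=\mathrm{poly}(d/\tau)$ makes both deviations at most $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Give the basis vectors $e_1,\dots,e_d$ independent uniform labels. Every such labeling is separable with margin $1/\sqrt d$.

Fix all features and the labels of all basis vectors except $e_j$. Suppose that $e_j$ occurs at most $1/\eps$ times among the labeled examples. Let $z_+$ and $z_-$ be the probabilities of a wrong prediction at a given copy of $e_j$ when its label is $+1$ and $-1$, respectively. Changing its labels one at a time gives
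\[
1-z_+\le e\,z_-+e\delta/\eps\le e\,z_-+0.03.
\]
Hence the average error probability $(z_++z_-)/2$ is at least $1/6$.

For the first claim, take $\lfloor1/\eps\rfloor\ge1/(2\eps)$ copies of each basis vector. For the second, give mass $13\alpha/(d-1)$ to each of $e_1,\dots,e_{d-1}$ and the remaining mass to $e_d$. If $n\le(d-1)/(26\alpha\eps)$, Markov's inequality shows that each of the first $d-1$ vectors occurs at most $1/\eps$ times with probability at least $1/2$. The expected error is then at least $13\alpha/12>\alpha$. In both cases some fixed labeling attains the average.
\end{proof}

\end{document}
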